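# The sample cost of making Transductive Confidence Machine universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transductive Confidence Machine (TCM), now known as conformal prediction, uses only the exchangeability of iid data. This paper determines how many training examples that costs in the worst case. Fix significance levels $0<\epsilon<\delta<1$ and a factor $C>\delta/(\delta-\epsilon)$ (any $C>1$ if TCM may randomize). A TCM at level $\delta$ *matches* a predictor at level $\epsilon$ if, under every iid distribution, its expected number of false labels is at most $C$ times that of the predictor, plus one. The main result is that, for large $l$, matching an arbitrary iid-valid predictor trained on $l$ examples takes of the order of $l\min(l,\sqrt{\ln|\mathbf Y|})$ examples, where $\mathbf Y$ is the label set. The number is asymptotic to $l\sqrt{\ln|\mathbf Y|/\ln(\delta/\epsilon)}$ when $|\mathbf Y|\to\infty$ and $\ln|\mathbf Y|=o(l)$, and to an explicit multiple of $l^2$ when $\mathbf Y$ is infinite.

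## 1 Introduction

TCM [13, 14] has become a standard way of attaching confidence to the output of a learning algorithm. Under the exchangeability assumption it has no competitors: every valid predictor that ignores the order of the training examples is dominated by a TCM [7, Proposition 1] (see also [1, 9]). Machine learning, however, usually makes the stronger iid assumption, which admits more predictors.

Nouretdinov, Vovk, V'yugin and Gammerman [7] showed that these predictors cannot be much better than TCM. Their result concerns optimal tests of algorithmic randomness, contains an unspecified constant, and loses a power of the number of labels, which is assumed to be small. They asked whether TCM is universal when specific predictors are compared, and proposed the study of invariant predictors valid under the iid assumption.

Vovk [11, 12] removed the unspecified constants. He converts an iid-valid predictor into a conformal one that uses the same training set and loses, in terms of e-values, a factor of $\mathrm e$ on average. Larger losses are controlled by Markov's inequality, so at fixed significance levels the bound still allows the predictive region to grow by a fixed fraction of the label set. In the other direction, [10] shows that inductive conformal predictors can be slightly improved. These results do not tell us whether a predictor that narrows a million labels down to a few can be replaced by a TCM that does the same.

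We answer this question by counting the examples that TCM needs to catch up with a predictor trained on $l$ examples. Classical tools give two upper bounds: Hoeffding's inequality [6] leads to $O(l\ln|\mathbf Y|)$ examples, and comparing sampling with and without replacement [4] leads to $O(l^2)$. With the fixed slack in level and size described in the abstract, the true order is
$$l\min\bigl(l,\sqrt{\ln|\mathbf Y|}\bigr).$$
So the cost of TCM grows very slowly with the number of labels, but it is unbounded, and for infinite label sets it is quadratic. The results, including the exact constants, are stated in Section 2. The upper bounds are proved in Section 3 and the lower bounds in Section 4. The last section lists what remains open.

## 2 Specific predictors

Objects come from a measurable space $\mathbf X$ and labels from a finite or countable set $\mathbf Y$ with $|\mathbf Y|\ge2$. Examples $z=(x,y)$ are elements of $\mathbf Z:=\mathbf X\times\mathbf Y$. All functions are assumed measurable.

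A *predictor of size $l$* is a function $p:\mathbf Z^{l+1}\to[0,1]$. At level $\epsilon$, the training sequence $z_1,\dots,z_l$ *accepts* $z$ if $p(z_1,\dots,z_l,z)>\epsilon$, and otherwise *rejects* it. The *predictive region* for an object $x$ consists of the labels $y$ such that $(x,y)$ is accepted.

As in [7], $p$ is a *Randomness Predictor* (RP) if
$$P^{l+1}\{p\le\epsilon\}\le\epsilon$$
for all $\epsilon\in[0,1]$ and all distributions $P$ on $\mathbf Z$. It is an *Exchangeability Predictor* (EP) if this holds with every exchangeable distribution in place of $P^{l+1}$. It is *invariant* if it ignores the order of the training examples.

A *TCM of size $m$* is a predictor of the form
$$q(z_1,\dots,z_N)=\frac{\#\{i:\alpha_i\ge\alpha_N\}}{N},\qquad N:=m+1,\tag{1}$$
where the strangeness $\alpha_i$ is a fixed real-valued function of $z_i$ and of the bag of the other $m$ examples. Every TCM is an EP.

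We measure performance by the expected number of false labels in the predictive region (the observed excess criterion of [14]):
$$F_\epsilon(p,P):=\mathbb E\,\#\{y\ne y_{l+1}:p(z_1,\dots,z_l,(x_{l+1},y))>\epsilon\},$$
where $z_1,\dots,z_{l+1}$ are drawn independently from $P$.

Fix $0<\epsilon<\delta<1$ and $C>\delta/(\delta-\epsilon)$. The *regret* $R(l,m)\in[0,\infty]$, for $m\ge l$, is the infimum of the numbers $r\ge0$ with the following property. For every $\mathbf X$ and every RP $p$ of size $l$ there is a TCM $q$ of size $m$ such that
$$F_\delta(q,P)\le C\,F_\epsilon(p,P)+r\quad\text{for all }P.\tag{2}$$
The *sample cost* $m^*=m^*(l,|\mathbf Y|)$ is the smallest $m\ge l$ with $R(l,m)\le1$. Two constants will describe these quantities:
$$\lambda:=\ln\frac\delta\epsilon,\qquad \sigma:=\min_{\epsilon<a\le1}\frac{a^2/\delta+(1-a)^2/(1-\delta)}{2\ln(a/\epsilon)}.\tag{3}$$

**Theorem 1** *Let $l\to\infty$ and $m/l\to\infty$, and let the finite set $\mathbf Y$ depend on $l$ in any way. Suppose that $m=o(l^{3/2})$, or that $\delta\ge\sqrt{\mathrm e}\,\epsilon$ and $m=o(l^2)$. Then*
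$$R(l,m)=(|\mathbf Y|-1)\left(\frac\epsilon\delta\right)^{(1+o(1))(m/l)^2}.$$

**Theorem 2** *For every $\eta>0$ the following holds for all sufficiently large $l$ and all $\mathbf Y$. If $m\ge(\sigma+\eta)l^2$, then $R(l,m)=0$. If $l\le m\le(\sigma-\eta)l^2$, then $R(l,m)>0$, and $R(l,m)=\infty$ when $\mathbf Y$ is infinite.*

**Theorem 3** *For all sufficiently large $l$ and all $\mathbf Y$, the ratio of $m^*$ to $l\min(l,\sqrt{\ln|\mathbf Y|})$ lies between two positive constants depending only on $\epsilon,\delta,C$. Moreover, as $l\to\infty$:*

*(a) $m^*\sim l\sqrt{\ln|\mathbf Y|/\lambda}$ if $|\mathbf Y|\to\infty$ and $\ln|\mathbf Y|=o(l)$; when $\delta\ge\sqrt{\mathrm e}\,\epsilon$, the last condition can be relaxed to $\ln|\mathbf Y|=o(l^2)$;*

*(b) $m^*\sim\sigma l^2$ if $\mathbf Y$ is infinite or $\ln|\mathbf Y|/l^2\to\infty$.*

For example, let $\epsilon=5\%$, $\delta=10\%$ and $C>2$. The sample cost is asymptotic to $l\sqrt{\log_2|\mathbf Y|}$ throughout the range $1\ll\ln|\mathbf Y|\ll l^2$. For infinite $\mathbf Y$ it is about $0.39\,l^2$.

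The constants (3) do not depend on $C$. If TCM may randomize, all three theorems hold for every $C>1$ (Remark 1). The lower bounds are proved for all EP, including randomized and non-invariant ones, and the RP that achieves them is deterministic and invariant. The cost is therefore due to the difference between the iid and exchangeability assumptions.

## 3 From Randomness Predictors to Transductive Confidence Machines

In this section $\mathbf Z$ can be any measurable space. Write
$$\mathrm{kl}(v,u):=v\ln\frac vu+(1-v)\ln\frac{1-v}{1-u},\qquad \kappa(N,k):=\frac{(N-k+1)(N-k+2)}{k(k-1)}.$$
We begin with a universality statement that is completely explicit and covers all levels with one TCM.

**Proposition 1** *Let $p$ be an RP of size $l\ge1$, let $m\ge l$, and let $\theta\in(0,1)$. There is a TCM $q$ of size $m$ such that, for all $P$, all $z\in\mathbf Z$, and all $\epsilon,\delta\in(0,1)$ with $\epsilon<(1-\theta)\delta$,*
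$$P^m\{q(\cdot,z)>\delta\}\le\frac1\theta P^l\{p(\cdot,z)>\epsilon\}+\exp\Bigl(1-\kappa(m+1,l+1)\,\mathrm{kl}\bigl((1-\theta)\delta,\epsilon\bigr)\Bigr).$$

The exponent has the right order, $(m/l)^2$. To obtain the right constants we return to fixed $\epsilon,\delta,C$. Given $z_1,\dots,z_N$, consider all $l$-tuples $S$ of distinct indices other than $i$. Let $V_i=V_i(\epsilon)$ be the fraction of them for which $p(z_S,z_i)>\epsilon$. The *voting TCM* is (1) with $\alpha_i:=-V_i$. Voting over predictive regions is a known device (see, e.g., [5]); our contribution is its analysis.

**Proposition 2** *Let $q$ be the voting TCM of size $m$ built from an RP $p$ of size $l$. Let $P$ and $z$ be arbitrary, and set $\rho:=P^l\{p(\cdot,z)>\epsilon\}$.*

*(a) If $0<\lambda'<\lambda$ and both $l$ and $m/l$ are sufficiently large, then*
$$P^m\{q(\cdot,z)>\delta\}\le C\rho+\mathrm e^{-\lambda'(m/l)^2}.$$

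*(b) If $\eta>0$, $l$ is sufficiently large, and $m\ge(\sigma+\eta)l^2$, then $P^m\{q(\cdot,z)>\delta\}\le C\rho$.*

*The meaning of "sufficiently large" depends only on $\epsilon,\delta,C$ and on $\lambda'$ or $\eta$.*

Put $z=(x_N,y)$, sum over $y\ne y_N$, and average over the test example. This gives (2) with $r=(|\mathbf Y|-1)\mathrm e^{-\lambda'(m/l)^2}$ in case (a) and with $r=0$ in case (b).

Both propositions rest on the following inequality. Hoeffding's bound for U-statistics [6] has the factor $\lfloor N/k\rfloor$ in the exponent. That factor can be essentially squared when the mean of the kernel is small under *every* iid distribution, which is what the definition of an RP provides.

**Lemma 1** *Let $2\le k\le N$ and $0<u<v\le1$. Suppose that $h:\mathbf Z^k\to[0,1]$ satisfies $\int h\,dQ^k\le u$ for every distribution $Q$. Let $U(z_1,\dots,z_N)$ be the average of $h(z_S)$ over all $k$-tuples $S$ of distinct indices. If $n$ of the $z_i$ are fixed arbitrarily, $0\le n<N$, and the others are drawn independently from some $P$, then*
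$$\Pr\{U\ge v\}\le\exp\bigl(n-\kappa(N,k)\,\mathrm{kl}(v,u)\bigr).$$

The proof conditions on some coordinates in order to make others nearly independent, as is done in information-theoretic de Finetti theorems [2, 3]. The fixed examples are handled by slightly corrupting $P$, an idea taken from [7, 12].

**Proof** First let $n=0$. Set $E:=\{U\ge v\}$ and assume $P^N(E)>0$. Let $\nu$ be $P^N$ conditioned on $E$. Its density $1_E/P^N(E)$ is bounded and symmetric. Let $f_j$ be this density integrated over the last $N-j$ variables, and put
$$D_j:=\int f_j\ln f_j\,dP^j,\qquad\Delta_j:=D_{j+1}-2D_j+D_{j-1}.$$
The $D_j$ are finite and non-negative, $D_0=0$, and $D_N=-\ln P^N(E)$.

For $0\le j\le N-k$, define a probability density $g$ with respect to $P^{j+k}$ by
$$g(w,z_1,\dots,z_k):=f_j(w)\prod_{s=1}^k\frac{f_{j+1}(w,z_s)}{f_j(w)},\qquad w\in\mathbf Z^j,$$
with $g:=0$ where $f_j(w)=0$. By symmetry,
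$$\int f_{j+k}\ln\frac{f_{j+k}}g\,dP^{j+k}=D_{j+k}-kD_{j+1}+(k-1)D_j=\sum_{s=1}^{k-1}(k-s)\Delta_{j+s}.\tag{4}$$
The left-hand side is a relative entropy. The same identity with $2$ in place of $k$ therefore shows that $\Delta_i\ge0$ for $1\le i\le N-1$.

Apply $h$ to the last $k$ of the $j+k$ coordinates. Under $g$ these are iid given $w$, so the mean of $h$ is at most $u$. Under $f_{j+k}$ the mean is $\int U\,d\nu\ge v$. The data-processing inequality and (4) give
$$\sum_{s=1}^{k-1}(k-s)\Delta_{j+s}\ge\mathrm{kl}(v,u),\qquad j=0,\dots,N-k.$$
Multiply the $j$th inequality by $N-k+1-j$ and add. Whenever $\Delta_i$ occurs in the $j$th inequality we have $i\le j+k-1$, so the multiplier is at most $N-i$. Hence
$$\frac{(N-k+1)(N-k+2)}2\,\mathrm{kl}(v,u)\le\frac{k(k-1)}2\sum_{i=1}^{N-1}(N-i)\Delta_i=\frac{k(k-1)}2(D_N-ND_1).$$
Since $D_1\ge0$, we get $D_N\ge\kappa(N,k)\,\mathrm{kl}(v,u)$, as required.

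For $n>0$, let $Q$ be the mixture that gives weight $1-n/N$ to $P$ and weight $1/N$ to each of the $n$ fixed examples. In $N$ draws from $Q$, each of the latter components is used exactly once with probability
$$\frac{N!}{(N-n)!\,N^n}\Bigl(1-\frac nN\Bigr)^{N-n}=\prod_{i=N-n}^{N-1}\Bigl(\frac i{i+1}\Bigr)^i\ge\mathrm e^{-n}.$$
As $E$ is symmetric, $\Pr(E)\le\mathrm e^nQ^N(E)$, and the case $n=0$ applies to $Q$. ∎

In the rest of this section $z_N=z$ is fixed, $z_1,\dots,z_m$ are drawn independently from $P$, and
$$U:=\frac1N\sum_{i=1}^N(1-V_i).$$
This is the statistic of Lemma 1 for $k=l+1$, $h=1_{\{p\le\epsilon\}}$ and $u=\epsilon$. Note also that $\mathbb EV_N=P^l\{p(\cdot,z)>\epsilon\}$.

**Proof of Proposition 1** The step function $V_i(t)$, $t\in[0,1]$, is non-increasing and right-continuous, and $V_i(1)=0$. Set $\alpha_i:=-\min\{t:V_i(t)<\theta\}$. Then $\alpha_i\ge-\epsilon$ if and only if $V_i(\epsilon)<\theta$.

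If $q>\delta$ and $V_N(\epsilon)<\theta$, then more than $\delta N$ indices have $V_i(\epsilon)<\theta$, and so $U\ge(1-\theta)\delta$. Bound the probability of $V_N(\epsilon)\ge\theta$ by Markov's inequality, and that of $U\ge(1-\theta)\delta$ by Lemma 1 with $n=1$. ∎

We will need standard estimates for the birthday problem. Let $\beta(d,n):=\prod_{i<n}(1-i/d)$ be the probability that $n$ uniform draws from $d$ points are distinct. Then
$$\mathrm e^{-n^2/(2(d-n))}\le\beta(d,n)\le\mathrm e^{-n(n-1)/(2d)}\quad(n<d),\qquad\beta(d,n)\ge\frac{n!}{n^n}\ge\mathrm e^{-n}\quad(n\le d).\tag{5}$$

**Lemma 2** *Let $T_0,T_1$ be disjoint finite sets whose sizes $d_0,d_1$ are at least a fixed positive multiple of $l^2$. Make $l$ independent draws from a distribution on $T_0\cup T_1$ that gives $T_1$ probability $a$. The draws are distinct with probability at most*
$$\exp\left(-\frac{l^2}2\Bigl(\frac{a^2}{d_1}+\frac{(1-a)^2}{d_0}\Bigr)\right)+o(1),$$
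*with equality if the distribution is uniform within each set. The $o(1)$, as $l\to\infty$, is uniform in $d_0,d_1$ and the distribution.*

**Proof** Given that $H$ draws fall in $T_1$, the probability is at most $\beta(d_1,H)\beta(d_0,l-H)$ by Maclaurin's inequality, with equality in the uniform case. By (5), $\beta(d_j,n)=\mathrm e^{-n^2/(2d_j)}+o(1)$ for $n\le l$. The resulting exponential is a uniformly Lipschitz function of $H/l$, and $\mathbb E|H/l-a|\le l^{-1/2}$. ∎

**Proof of Proposition 2** Choose $\theta$ with $1/C<\theta<1-\epsilon/\delta$. Let $B_t$ be the event that more than $\delta N$ indices have $V_i\le t$. By (1), $q>\delta$ means that $B_t$ holds for $t=V_N$. So, for $0\le\gamma<\theta$,
$$\Pr\{q>\delta\}\le\Pr\{V_N>\theta\}+\Pr(\{V_N>\gamma\}\cap B_\theta)+\Pr(B_\gamma).\tag{6}$$
The first term is at most $\rho/\theta$, and $1/\theta<C$. We show that the second term is at most $o(1)\rho$ and then bound the third.

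Put $\kappa:=\kappa(N,l+1)$ and $I:=\mathrm{kl}((1-\theta)\delta,\epsilon)>0$. On $B_\theta$ we have $U\ge(1-\theta)\delta>\epsilon$. Lemma 1 gives, for any $l$-tuple $S$ of distinct training indices,
$$\Pr(B_\theta)\le\mathrm e^{1-\kappa I},\qquad\Pr(B_\theta\mid z_S)\le\mathrm e^{l+1-\kappa I}.\tag{7}$$

*Part (a).* Since $\mathrm{kl}(1,\epsilon/\delta)=\lambda$, we can choose $b\in(\epsilon,\delta)$ and $v\in(\epsilon/b,1)$ with $\mathrm{kl}(v,\epsilon/b)>\lambda'$. Then choose an integer $r$ and $\gamma\in(0,\theta)$ such that
$$\frac1{4r(\delta-b)^2}+r\gamma\le1-v.$$

The variable $V_N$ is an average, over the permutations of the training sequence, of means of $\lfloor m/l\rfloor$ independent indicators with mean $\rho$. By convexity, $\mathbb EV_N^2\le\rho^2+\rho/\lfloor m/l\rfloor$. Using (7) and $\min(x,y)\le\sqrt{xy}$, the second term of (6) is at most
$$\min\Bigl(\mathrm e^{1-\kappa I},\frac{\mathbb EV_N^2}{\gamma^2}\Bigr)\le\rho\left(\frac{\mathrm e^{(1-\kappa I)/2}}\gamma+\frac1{\gamma^2\lfloor m/l\rfloor}\right)=o(1)\rho$$
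as $m/l\to\infty$.

For the third term we use a second kernel, with $k=l+r$. Let $h=1$ if the first $l$ arguments reject at least $br$ of the last $r$, and $h=0$ otherwise. By Markov's inequality, $\int h\,dQ^{l+r}\le\epsilon/b$ for every $Q$.

Fix a data sequence in $B_\gamma$, let $G:=\{i:V_i\le\gamma\}$, and draw $l+r$ distinct indices uniformly. The fraction of the last $r$ indices that lie in $G$ has mean above $\delta$ and variance at most $1/(4r)$. It is therefore below $b$ with probability at most $1/(4r(\delta-b)^2)$. For each of the last $r$ positions, the probability that its index lies in $G$ and its example is accepted by the first $l$ is at most $\gamma$. So the average of $h$ is at least $v$ on $B_\gamma$. By Lemma 1,
$$\Pr(B_\gamma)\le\exp\bigl(1-\kappa(N,l+r)\,\mathrm{kl}(v,\epsilon/b)\bigr).$$
As $l$ and $m/l$ grow, $\kappa(N,l+r)\sim(m/l)^2$, so this is eventually at most $\mathrm e^{-\lambda'(m/l)^2}$.

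*Part (b).* Take $\gamma=0$. If $V_N>0$, one of at most $m^l$ tuples accepts $z$. By (7), the second term of (6) is at most $m^l\mathrm e^{l+1-\kappa I}\rho$. For large $l$ we have $\kappa\ge m^2/(2l^2)$, and $l\ln m=o(m^2/l^2)$ uniformly in $m\ge\sigma l^2$. So this term is $o(1)\rho$.

It remains to show that $B_0$ is empty for large $l$. Suppose a data sequence has a set $G$ of $\lfloor\delta N\rfloor+1$ indices with $V_i=0$. Let $a$ attain the minimum in (3). Draw $l+1$ indices independently, each uniformly from $G$ with probability $a$ and uniformly from its complement otherwise. The corresponding examples are iid. If the indices are distinct and the last one is in $G$, the first $l$ examples reject the last.

Given that the first $l$ indices are distinct, the last is a new element of $G$ with probability at least $a(1-l/|G|)$. By Lemma 2, the probability of rejection is at least
$$a\exp\left(-\frac{a^2/\delta+(1-a)^2/(1-\delta)}{2(\sigma+\eta)}\right)-o(1)=a\Bigl(\frac\epsilon a\Bigr)^{\sigma/(\sigma+\eta)}-o(1).$$
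For large $l$ this exceeds $\epsilon$, which is impossible for an RP. ∎

**Remark 1** With randomization, Proposition 2 holds for every $C>1$. Choose $\theta\in(0,1-\epsilon/\delta)$ and $\delta'\in(\epsilon/(1-\theta),\delta)$. Extend the examples by independent numbers $\xi_i$, uniform on $[\theta,1]$. Let $\alpha_i:=-V_i$ if $V_i<\xi_i$, and $\alpha_i:=-1$ otherwise.

Then (6) holds with two changes. The first term becomes $\Pr\{V_N\ge\xi_N\}=\mathbb E(V_N-\theta)^+/(1-\theta)\le\rho$. The event $B_\theta$ becomes the event that $V_i<\xi_i$ for more than $\delta N$ indices. Given the data, the events $V_i<\xi_i$ are independent, with average probability at most $U/(1-\theta)$. By Hoeffding's inequality, (7) holds for the new event with $I:=\mathrm{kl}((1-\theta)\delta',\epsilon)$ and with $\mathrm e^{-2(\delta-\delta')^2N}$ added to both bounds. This extra term tends to zero, and in part (b) it does so even after multiplication by $m^l$. The rest of the proof is unchanged.

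## 4 The birthday predictor

The next proposition shows that, in the ranges of Theorems 1 and 2, the constants achieved by the voting TCM cannot be improved.

**Proposition 3** *The following bounds hold for all sufficiently large $l$, with thresholds and constants independent of $\mathbf Y$. They hold for every $C>0$, and also if $q$ in (2) may be any EP, possibly randomized.*

*(a) For every $\lambda'>\lambda$ there is $c_0>0$ such that, for finite $\mathbf Y$ and $l\le m\le c_0l^{3/2}$,*
$$R(l,m)\ge c_0(|\mathbf Y|-1)\,\mathrm e^{-\lambda'(m/l)^2}.$$

*(b) If $\lambda'>\max(\lambda,1/2)$, the same is true for $l\le m\le c_0l^2$.*

*(c) For every $\eta\in(0,\sigma)$ there is $c_1$ such that $R(l,m)\ge(|\mathbf Y|-1)\mathrm e^{-c_1l^2}$ for $l\le m\le(\sigma-\eta)l^2$. Here $\mathbf Y$ may be infinite.*

The idea is as follows. Each object has one of about $l^2$ birthdays. Two objects with the same birthday reveal all labels, whereas objects with distinct birthdays reveal nothing. No iid distribution can avoid shared birthdays with probability close to one, so an RP can afford a high error rate when it sees none. An exchangeable distribution can avoid them altogether, so an EP must be valid conditionally on that event, however rare it is.

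Sequences without repetitions are a known way of separating the iid and exchangeability assumptions (see [13, 11]). The hiding of the labels is a version of Shamir's secret sharing [8].

**Proof of Proposition 3**

*Step 1: the predictor.* Identify $\mathbf Y$ with $\{0,\dots,|\mathbf Y|-1\}$ or, if it is infinite, with $\mathbb Z$. The construction has parameters $\mu_0,\mu_1>0$ and $\delta<b<c\le1$, which will be chosen to satisfy
$$\max_{0\le a\le c}\ a\exp\bigl(-\mu_1a^2-\mu_0(1-a)^2\bigr)<\epsilon.\tag{8}$$
Let $T$ be the union of disjoint sets $T_0$ (*easy* birthdays) and $T_1$ (*hard* birthdays), of sizes $d_j:=\lceil l^2/(2\mu_j)\rceil$. An object is a triple $(t,s,w)$ with birthday $t\in T$, $s\in[0,1)$ and $w\in(\mathbb R/\mathbb Z)^T$.

A *key* is a vector $\omega\in\mathbf Y^T$ that vanishes on $T_0$. An example *fits* $\omega$ if its label is $\omega_t$. Two objects $(t,s,w)$ and $(t',s',w')$ *reveal* $\omega$ if
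$$t=t',\qquad s-s'\text{ is irrational},\qquad w-w'=(s-s')\omega\pmod 1.$$
Since keys are integer vectors, a pair reveals at most one key.

Given $l$ training examples and a test object with birthday $t$, the region is defined by three rules.

1. If exactly one key $\omega$ is revealed by pairs of training objects, and all training examples fit it, output $\{\omega_t\}$.
2. If the training birthdays are distinct, at most $cl$ of them are hard, and all easy training examples have label $0$, output $\{0\}$ for easy $t$ and $\emptyset$ for hard $t$.
3. Otherwise output $\mathbf Y$.

Let $p=1$ for the labels in the region and $p=\epsilon$ for the others. This predictor is invariant.

*Step 2: validity.* We must show that, under any $P$, the true label is missed with probability at most $\epsilon$. Fix $l+1$ examples and let each in turn be the test example.

Suppose rule 1 misses example $i$, using a key revealed by examples $j$ and $j'$. If the test example is none of these three, the training set contains both the revealing pair and an example that does not fit, so rule 1 does not apply. Thus rule 1 errs for at most three choices of the test example. Rule 2 errs on an easy test example for at most one choice, since that example must be the only easy one with a non-zero label. By exchangeability these errors have total probability at most $4/(l+1)$.

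The remaining errors come from rule 2 and a hard test example. If $a$ is the probability of a hard birthday, they have probability at most
$$a\Pr\{\text{the training birthdays are distinct and at most }cl\text{ are hard}\}.\tag{9}$$
By continuity, (8) remains true on $0\le a\le\min(c',1)$ for some $c'>c$. For such $a$, Lemma 2 bounds (9) by a constant below $\epsilon$ plus $o(1)$. For $a>c'$, Hoeffding's inequality bounds (9) by $\mathrm e^{-2(c'-c)^2l}$. Hence $p$ is an RP for large $l$.

*Step 3: performance of $p$.* For a key $\omega$ and masks $u=(u_t)_{t\in T}$ with $u_t\in(\mathbb R/\mathbb Z)^T$, define $P_{\omega,u}$ as follows. The birthday $t$ is uniform on $T_1$ with probability $b$ and uniform on $T_0$ otherwise. The number $s$ is uniform and independent of $t$. Finally,
$$w=u_t+s\omega\pmod1,\qquad y=\omega_t.$$
Almost surely, any two objects with the same birthday reveal $\omega$. Rules 1 and 2 then output no false labels, and rule 3 is used only if more than $cl$ training birthdays are hard. Therefore
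$$F_\epsilon(p,P_{\omega,u})\le(|\mathbf Y|-1)\mathrm e^{-2(c-b)^2l},\qquad\text{and}\quad F_\epsilon(p,P_{\omega,u})=0\ \text{ if }c=1.\tag{10}$$

*Step 4: performance of an EP.* Let $q$ be an EP of size $m$, let $2\le L\le|\mathbf Y|$ be finite, and let $b'>\delta$. Let $E$ be the event that all $N=m+1$ birthdays are distinct and at least $b'N$ of them are hard. Its probability does not depend on $(\omega,u)$. We claim that
$$\sup_{\omega,u}F_\delta(q,P_{\omega,u})\ge(L-1)(b'-\delta)\Pr(E).\tag{11}$$

Assume $\Pr(E)>0$. Choose the $\omega_t$, $t\in T_1$, uniformly from $\{0,\dots,L-1\}$ and the masks uniformly, all independently. Draw $N$ examples from $P_{\omega,u}$ and condition on $E$. The resulting distribution is exchangeable. Under it $q$ misses the true label with probability at most $\delta$, and the test birthday is hard with probability at least $b'$. So, with probability at least $b'-\delta$, the test example is hard and its label is covered.

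On $E$ each mask is used at most once, so the objects are independent of $\omega$. The training labels involve only coordinates of $\omega$ other than the test birthday. A hard test label is therefore uniform on $\{0,\dots,L-1\}$ given everything from which the region is computed.

Let $W$ be the number of these $L$ labels in the region if the test example is hard, and $W:=0$ otherwise. We have shown that $\mathbb E(W\mid E)/L\ge b'-\delta$. The expected number of false labels given $E$ is at least $(1-1/L)\,\mathbb E(W\mid E)\ge(L-1)(b'-\delta)$. A supremum is at least an average, so (11) follows.

*Step 5: the probability of $E$.* Put $\Lambda:=\mu_1b^2+\mu_0(1-b)^2$ and suppose $\Lambda<\lambda'$. Let $b':=b-\zeta$, where $0<\zeta<b-\delta$. For large $l$, the fraction of hard birthdays is within $\zeta$ of $b$ with probability at least $1/2$. By (5), if $N<\min(d_0,d_1)$,
$$\Pr(E)\ge\frac12\exp\left(-\frac{(b+\zeta)^2N^2}{2(d_1-N)}-\frac{(1-b+\zeta)^2N^2}{2(d_0-N)}\right).$$
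Hence, for small enough $\zeta$ and $c_0$ and all large $l$,
$$\Pr(E)\ge\tfrac12\,\mathrm e^{-\lambda'(m/l)^2}\qquad(l\le m\le c_0l^2).\tag{12}$$

*Step 6: choice of parameters.* For (a), take $\delta<b<c<1$ and $\Lambda$ with $\ln(c/\epsilon)<\Lambda<\lambda'$, and set
$$\mu_1:=\frac\Lambda b,\qquad\mu_0:=\frac\Lambda{1-b}.$$
This agrees with the definition of $\Lambda$ in Step 5. Since $a^2/b+(1-a)^2/(1-b)\ge1$, the maximum in (8) is at most $c\,\mathrm e^{-\Lambda}<\epsilon$. By (10)–(12),
$$\frac{R(l,m)}{|\mathbf Y|-1}\ge\frac{b'-\delta}2\,\mathrm e^{-\lambda'(m/l)^2}-C\mathrm e^{-2(c-b)^2l}.$$
If $m\le c_0l^{3/2}$ and $\lambda'c_0^2\le(c-b)^2$, the second term is negligible compared with the first. Decreasing $c_0$ if necessary gives (a).

For (b), take $c=1$, $b\in(\delta,1)$ and $\Lambda$ with $\max(1/2,\ln(b/\epsilon))<\Lambda<\lambda'$, and set
$$\mu_1:=\frac{\Lambda-1/2}b+\frac1{2b^2},\qquad\mu_0:=\frac{\Lambda-1/2}{1-b}.$$
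Again $\mu_1b^2+\mu_0(1-b)^2=\Lambda$. The convex function $\mu_1a^2+\mu_0(1-a)^2-\ln(a/\epsilon)$ has zero derivative at $a=b$, where its value is $\Lambda-\ln(b/\epsilon)>0$. This proves (8). Now $F_\epsilon(p,P_{\omega,u})=0$, and (11) and (12) give (b).

For (c), take $c=1$ and $\sigma':=\sigma-\eta/2$, and set
$$\mu_1:=\frac1{2\sigma'b},\qquad\mu_0:=\frac1{2\sigma'(1-b)}.$$
Because $\sigma'<\sigma$, definition (3) shows that (8) holds for $b=\delta$. By continuity it holds for some $b\in(\delta,1)$; fix this $b$ and let $b':=b$. For large $l$ and $m\le(\sigma-\eta)l^2$, the number $H:=\lceil bN\rceil$ satisfies $H\le d_1$ and $N-H\le d_0$. Consider the samples with exactly $H$ hard birthdays. By (5),
$$\Pr(E)\ge\min(b,1-b)^N\,\mathrm e^{-N}.$$
Now (10) and (11) give (c), taking $L=|\mathbf Y|$ or letting $L\to\infty$. ∎

**Proof of Theorems 1–3** Theorem 1 follows from Propositions 2(a) and 3(a,b) by letting $\lambda'$ tend to $\lambda$ from below and from above. Here we use that $\delta\ge\sqrt{\mathrm e}\,\epsilon$ means $\lambda\ge1/2$. Theorem 2 follows from Propositions 2(b) and 3(c).

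For Theorem 3, Proposition 2 gives, for any $0<\lambda'<\lambda$ and $\eta>0$, a constant $K$ such that for large $l$
$$m^*\le1+\min\Bigl(l\max\bigl(K,\sqrt{\ln|\mathbf Y|/\lambda'}\bigr),\ (\sigma+\eta)l^2\Bigr).$$
This contains all the upper bounds.

For finite $\mathbf Y$ and $\lambda'>\max(\lambda,1/2)$, Proposition 3(b) shows that
$$m^*>c_0l^2\quad\text{or}\quad\lambda'(m^*/l)^2\ge\ln\bigl(c_0(|\mathbf Y|-1)\bigr).$$
Together with $m^*\ge l$, this gives the lower bound on the order of $m^*$, and also the lower bound in (a) when $\lambda\ge1/2$. Proposition 3(a) gives the same alternative for every $\lambda'>\lambda$, with $l^{3/2}$ in place of $l^2$, which completes (a).

Under the assumptions of (b), Proposition 3(c) gives $R(l,m)>1$ for all $l\le m\le(\sigma-\eta)l^2$ once $l$ is large. This proves (b), and with it the order of $m^*$ for infinite $\mathbf Y$. ∎

**Remark 2** Theorem 3 remains true if $F$ is replaced by the expected size of the region. Proposition 2 holds for each label separately, and counting the true label weakens the bounds of Proposition 3 by at most an additive $C$.

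The threshold $\sigma l^2$ also applies to regression, with regions measured by their Lebesgue measure. Above the threshold, integrate Proposition 2(b) over the labels. Below it, add independent uniform noise on $[0,1)$ to the labels in Step 3, and apply the birthday predictor to their integer parts. Its regions almost surely have measure at most $1$. By the argument of Step 4, the supremum over $(\omega,u)$ of the expected measure for any EP is at least $L(b'-\delta)\Pr(E)$ for every $L$, and so is infinite.

## 5 Future research

Several questions remain.

- For $\delta<\sqrt{\mathrm e}\,\epsilon$ and $m$ between $l^{3/2}$ and $o(l^2)$, we have only placed the coefficient of $(m/l)^2$ in the exponent of the regret between $\lambda$ and $1/2$. The exact constant in the sample cost is also open when $\ln|\mathbf Y|$ is of order $l^2$.
- The voting TCM runs the given predictor on every subsample. It would be useful to know how many runs are needed to keep the optimal sample cost.
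- The birthday predictor is artificial, and its advantage comes from rare training sets on which an EP must output very large regions. Are there natural learning problems in which the factor $\sqrt{\ln|\mathbf Y|}$ appears?
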